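\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\opts}{\operatorname{opt_{std}}}
\newcommand{\optb}{\operatorname{opt_{bandit}}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{The exact price of bandit feedback for every number of labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a set $F$ of classifiers with $k$ labels, let $\opts(F)$ be the optimal mistake bound of a deterministic online learner that is shown the correct label after each guess, and let $\optb(F)$ be the optimal bound when it only hears whether the guess was right. Long and Geneson showed that the supremum of $\optb(F)/\opts(F)$ is $(1+o(1))k\ln k$ as $k\to\infty$.

We find this supremum exactly for every $k\ge3$. It equals $1/p_k$, where $p_k<1/2$ has binary entropy $\ln\frac{k}{k-1}$. The formula fails for $k=2$. We also prove an estimate that is uniform in $k$: if $\ln M$ exceeds a constant multiple of $(\ln\ln(kM))^2$, then the largest value of $\optb(F)$ with $\opts(F)=M$ falls short of $M/p_k$ by at least $\frac k4\ln M$ and by at most $O(kM(\ln\ln(kM)/\ln M)^2)$. Our adversary succeeds even if it must announce the sequence of inputs in advance. The same method gives the exact price when the learner may guess several labels in each round.
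\end{abstract}

\noindent{\bf Keywords}: online learning, bandit feedback, mistake bounds, covering codes, list decoding

\section{Introduction}

We work with two multiclass versions of Littlestone's mistake-bound model \cite{ls,almw}. A set $F$ of functions from $X$ to $Y=\{0,\dots,k-1\}$ is known to a deterministic learner. In each round an adversary presents an input $x\in X$ and the learner guesses its label. In the \emph{standard model} the label is then revealed. In the \emph{bandit model} the reply is just \emph{yes} or \emph{no}. All replies must agree with some $f\in F$. The numbers of wrong guesses under optimal play are $\opts(F)$ and $\optb(F)$. We write $\optb(k,M)$ for the maximum of $\optb(F)$ over all $F$ with $k$ labels and $\opts(F)=M$.

Auer and Long \cite{al} proved that $\optb(k,M)=O(Mk\ln k)$; see also Daniely and Helbertal \cite{dh}. Long \cite{long} lowered the constant to $1+o(1)$. His lower bound, whose proof was repaired by Geneson \cite{gen}, uses linear functions and gives $\optb(k,M)\ge(1-o(1))(M-2)k\ln k$ as $k\to\infty$ through the primes. Geneson and Tang \cite{gt} showed that $\optb(k,2)=\Theta(k\ln k)$, and that $\optb(k,M)/M$ converges to its supremum for each fixed $k$. These results do not determine the limit for any $k\ge3$. For randomized learners, Filmus et al.\ \cite{fhmm} showed that the worst-case ratio has order $k$.

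Let $H(x)=-x\ln x-(1-x)\ln(1-x)$, and define $p_k\in(0,1/2]$ by $H(p_k)=\ln\frac k{k-1}$. We prove that
\[
\lim_{M\to\infty}\frac{\optb(k,M)}M=\frac1{p_k}\qquad\text{for every }k\ge3 .
\]
For $k=3,4,5$ the limit is about $7.13$, $11.95$, $17.06$, while $k\ln k$ is about $3.30$, $5.55$, $8.05$. The range $k\ge3$ is best possible, since $1/p_2=2$ although the two models coincide for two labels.

Our main result, Theorem \ref{main}, bounds the difference $M/p_k-\optb(k,M)$ from both sides with constants that do not depend on $k$. It applies even when $M$ is far smaller than any power of $k$. In particular, for an absolute constant $c$,
\[
\optb(k,M)=Mk\,(\ln k+\ln\ln k+1+o(1))
\]
whenever $k\to\infty$ and $\ln M\ge c(\ln\ln(kM))^2$.

The construction replaces linear functions by nested random codes. A codeword is allowed to survive a few correct guesses, because at those positions its label is changed to one of the other $k-1$ labels. Each change costs the standard learner a mistake. However, the new label is a free symbol, and we use it to carry information about a codeword of a much shorter code. The learner then pays only once for the change and for that information. The main difficulty is that the standard adversary may skip inputs and return to them later. We handle this with a list-decoding argument.

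Section \ref{s:upper} contains the upper bound, Section \ref{s:lower} contains the construction and the main theorem, and Section \ref{s:several} treats several guesses per round.

\section{Upper bound}\label{s:upper}

In this section and the next, $k\ge3$, all implicit constants are absolute, and
\[
q=k-1,\qquad \lambda=\ln\frac kq,\qquad p=p_k,\qquad A=\ln\frac{1-p}p .
\]
We begin with some estimates for these quantities.

\begin{lem}\label{const}
We have $p<1/k$, $A>\ln q$ and $\lambda=Ap-\ln(1-p)$. Moreover
\[
\frac1{4k}\le Ap\le\frac1q,\qquad \frac1p\le16k\ln k,\qquad \frac1p-\frac{\ln q}\lambda\le k\ln(66\ln k).
\]
\end{lem}

\begin{proof}
Since $H(1/k)=\lambda+(\ln q)/k>\lambda$, we get $p<1/k$ and $A>\ln q\ge\ln2$. The identity is a rearrangement of $H(p)=\lambda$. As $0\le-\ln(1-p)\le3p/2\le3Ap$, it gives $\lambda/4\le Ap\le\lambda$, and we have $1/k\le\lambda\le1/q$.

Next, $1/k\le H(p)\le p\ln(e/p)\le2\sqrt p$, so $A\le\ln(4k^2)\le4\ln k$ and $1/p\le4kA\le16k\ln k$. Finally, $\lambda/p-\ln q\le\ln\frac e{pq}\le\ln(66\ln k)$, and we divide by $\lambda$.
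\end{proof}

The next proof runs many copies of a standard learner, as in \cite{al,long}. The weights are binomial weights in the style of Berlekamp \cite{ber} and Cesa-Bianchi et al.\ \cite{cfhw}.

\begin{lem}\label{upper}
For all $M\ge1$ we have $\optb(k,M)<M/p$. If $M$ exceeds an absolute constant, then $\optb(k,M)\le M/p-\frac k4\ln M$.
\end{lem}

\begin{proof}
Suppose that $\opts(F)=M$ and that the bandit adversary can force $T$ mistakes. Put $\Phi(s,j)=(q/k)^s\sum_{i=0}^j\binom si$, which is $0$ for $j<0$. By Pascal's rule,
\[
\Phi(s,j)=\tfrac qk\,\Phi(s-1,j)+\tfrac1k\cdot q\,\Phi(s-1,j-1).
\]
Our learner keeps copies of an optimal standard learner, each with its own history of labeled inputs. It starts with one copy, whose history is empty. A \emph{yes} changes nothing. After a \emph{no} to the guess $a$ on input $x$, each copy that predicted $a$ is replaced by $q$ copies, whose histories are extended by the pairs $(x,y)$ with $y\ne a$.

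After $t\le T$ mistakes, give weight $\Phi(T-t,M-i)$ to each copy with a history of length $i$. For $t<T$, the recurrence shows that the total weight after a \emph{no}, averaged over the $k$ possible guesses, equals the present total. So the learner can guess in such a way that the total never increases. Some copy always has a truthful history. That copy erred on every entry of its history, so the history has length at most $M$, and the copy has weight $1$ when $t=T$. Hence $\Phi(T,M)\ge1$. For $\xi\sim\Bin(T,p)$, the identity in Lemma \ref{const} turns this into
\begin{equation}\label{volume}
e^{-A(M-pT)}\le\sum_{i=0}^Me^{-A(M-i)}\Pr(\xi=i).
\end{equation}
The right side is less than $1$, so $T<M/p$.

If $pT<M/2$, then $M/p-T>kM/2$. Otherwise, since $e^{-A}<1/2$ and $p<1/3$, the right side of \eqref{volume} is at most $2\max_i\Pr(\xi=i)=O(M^{-1/2})$. For large $M$ this yields
\[
\frac Mp-T\ge\frac{\frac12\ln M-O(1)}{Ap}\ge q\left(\tfrac12\ln M-O(1)\right)\ge\frac k4\ln M.\qedhere
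\]
\end{proof}

\section{New construction}\label{s:lower}

Let $Z=\{0,\dots,q-1\}$ and $[n]=\{1,\dots,n\}$. A \emph{scheme} $S$ with length $T$, $r$ intervals and $U$ tags consists of a partition of $[T]$ into consecutive intervals $I_1,\dots,I_r$, together with maps
\[
y:Y^T\to Y^T,\qquad z:Y^T\to Z^U
\]
such that $y_t(\pi)\ne\pi_t$ for all $\pi$ and $t$. One should think of $\pi$ as the guesses of a bandit learner and of $y(\pi)$ as labels that make every guess wrong. The \emph{tags} $z_s(\pi)$ will link one scheme to another. The \emph{empty scheme} has $T=r=0$ and all tags equal to $0$.

The \emph{$m$-game} of $S$ is played with a hidden string $\pi\in Y^T$. In the \emph{opening}, the adversary discloses at most $m$ tags of its choice. After that it makes moves of two kinds, in any order.
\begin{itemize}
\item It \emph{advances} by disclosing $\pi$ on the \emph{current} interval, which is the first interval that has not yet been disclosed.
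\item It \emph{queries} a tag $z_s(\pi)$, or a label $y_t(\pi)$ with $t$ in a disclosed interval or in the current interval. The learner predicts the value and is then told it.
\end{itemize}
The learner pays $1$ for each tag in the opening and $1$ for each wrong prediction. Let $\cost_m(S)$ be the least total cost that a deterministic learner can guarantee.

\begin{lem}\label{class}
Let $S$ be a scheme with length $T\ge1$ and $r$ intervals, and let $m\ge0$. There is a set $F$ of functions from a finite set $X$ to $Y$ with $\opts(F)\le\cost_m(S)+r$ on which the bandit adversary can force $T$ mistakes. It can do so by presenting each element of $X$ once, in a fixed order.
\end{lem}

\begin{proof}
Let $X$ consist of the pairs $(\sigma,t)$ such that $t\in I_j$ and $\sigma\in Y^{I_1\cup\dots\cup I_{j-1}}$ for some $j$. For $\pi\in Y^T$, put $f_\pi(\sigma,t)=y_t(\pi)$ if $\sigma$ is a prefix of $\pi$, and $f_\pi(\sigma,t)=0$ otherwise. Let $F=\{f_\pi:\pi\in Y^T\}$.

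The bandit adversary lists $X$ in order of increasing $t$ and builds $\pi$ as it goes. Once $\pi_1,\dots,\pi_{t-1}$ are defined, they single out the unique input $(\sigma,t)$ for which $\sigma$ is a prefix of $\pi$. On that input the adversary says \emph{no} and lets $\pi_t$ be the guess. On the other inputs with second coordinate $t$, it replies according to the label $0$. All replies agree with $f_\pi$.

The standard learner simulates the $m$-game with an empty opening. Let $\tau$ be the prefix of $\pi$ disclosed in the simulation, and let $(\sigma,t)$ be the next input. If $\sigma$ is a prefix of $\tau$, then the label is $y_t(\pi)$ and this is a legal query, so the learner follows the simulation. Otherwise it predicts $0$. If that is wrong, then $\sigma$ is a prefix of $\pi$ that is longer than $\tau$, and the learner advances the simulation until $\tau=\sigma$. This happens at most $r$ times.
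\end{proof}

The next lemma is the main step. It combines a random covering argument with the bound of Zyablov and Pinsker \cite{zp} and Elias \cite{elias} on list sizes in random codes. Its codewords resemble the experts with boundedly many inconsistencies in \cite{fhmm}, and its use of a free choice to carry another message is in the spirit of bits-back coding \cite{hvc}.

\begin{lem}\label{step}
Let $b,u,U,m,\Delta,K$ be positive integers, let $m'$ be an integer with $0\le m'\le m$, and put $P=\Pr(\Bin(u,1/k)\le m')$. Suppose that
\begin{gather}
q^mP^b\ge2bu\ln k,\label{cover}\\
\left((U+bu)k^3\right)^{m+\Delta}\left((m+\Delta)^{m'}q^{m'-\Delta}\right)^K\le\tfrac12.\label{list}
\end{gather}
If $S'$ is a scheme with length $T'$, $r'$ intervals and $u$ tags, then there is a scheme $S$ with length $b(u+T')$, $b(1+r')$ intervals and $U$ tags such that
\[
\cost_m(S)+1\le m+\Delta+(b+K)\left(\cost_{m'}(S')+1\right).
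\]
\end{lem}

\begin{proof}
Let $y',z'$ be the maps of $S'$ and let $C'=\cost_{m'}(S')$. We divide the positions of $S$ into $b$ consecutive \emph{stages}. Stage $j$ starts with a \emph{segment}, which is a single interval of $u$ positions named $(j,1),\dots,(j,u)$. The segment is followed by a \emph{copy} of the $T'$ positions of $S'$, divided into intervals as in $S'$. Write $\pi^j$ for the restriction of $\pi$ to that copy.

\medskip\noindent\emph{The code.}
For $a\in Y$ and an integer $w$, put $a\oplus w=(a+1+(w\bmod q))\bmod k$. The map $w\mapsto a\oplus w$ is a bijection from the residues mod $q$ to $Y\setminus\{a\}$. A \emph{codeword} is a triple $c=(g,d,h)$ with $g\in Y^{[b]\times[u]}$, $d\in Z^{[b]\times[u]}$ and $h\in Z^U$. We say that $\pi$ \emph{hits} $c$ at $(j,s)$ if $\pi_{j,s}=g_{j,s}$. For $a\in Y$ and $w\in Z$, define
\[
c_{j,s}(a,w)=\begin{cases}g_{j,s}&\text{if }g_{j,s}\ne a,\\ a\oplus(w+d_{j,s})&\text{if }g_{j,s}=a.\end{cases}
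\]
This value is never $a$.

A \emph{site} is a tag index in $[U]$ or a segment position. A \emph{test} is a condition on $c$ at one site, of one of three forms:
\begin{enumerate}
\item[(a)] $h_s=w$, for a given $w\in Z$;
\item[(b)] $g_{j,s}=v$, for a given $v\in Y$;
\item[(c)] $c_{j,s}(a,w)=v$, for given $a\in Y$, $w\in Z$ and $v\in Y\setminus\{a\}$.
\end{enumerate}
There are at most $k^3$ tests at each site. A uniformly random codeword passes tests of the three forms with probabilities $\frac1q$, $\frac1k$ and $\frac1k+\frac1{kq}=\frac1q$, and tests at different sites are independent.

Choose $q^m$ codewords independently and uniformly. With positive probability, both of the following hold.
\begin{enumerate}
\item[(I)] For every $\pi$, some chosen codeword is hit at most $m'$ times in each segment.
\item[(II)] For any $m+\Delta$ tests at distinct sites, fewer than $K$ chosen codewords fail at most $m'$ of them.
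\end{enumerate}
Indeed, (I) involves only the $bu$ segment entries of $\pi$, so by \eqref{cover} it fails with probability at most $k^{bu}\exp(-q^mP^b)\le k^{-bu}\le1/3$. For (II), fix the tests. One codeword fails at most $m'$ of them with probability at most $\rho=(m+\Delta)^{m'}q^{-(m+\Delta-m')}$, so at least $K$ codewords do so with probability at most $(q^m\rho)^K$. By \eqref{list} and a union bound over the tests, (II) fails with probability at most $1/2$.

Fix codewords satisfying (I) and (II). For each $\pi$, let $c(\pi)$ be the first codeword that is as in (I). Writing $c=c(\pi)=(g,d,h)$, we define $S$ by
\[
z(\pi)=h,\qquad y_{j,s}(\pi)=c_{j,s}\left(\pi_{j,s},z'_s(\pi^j)\right),
\]
and by letting $y(\pi)$ equal $y'(\pi^j)$ on the copy in stage $j$. Then $y(\pi)$ differs from $\pi$ everywhere, as required.

\medskip\noindent\emph{The learner's first phase.}
Call a stage \emph{current} if it contains the current interval, and \emph{finished} if all of its intervals have been disclosed. The learner knows the answer to a query if it has already been told that value, if the query lies in the copy of a finished stage, or if all of $\pi$ has been disclosed. We ignore such queries.

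The first phase lasts until the values at $m+\Delta$ sites have been revealed, counting the opening, which has at most $m$ of them. During this phase the learner predicts arbitrarily at sites. On the copy in each stage it plays an optimal strategy for the $m'$-game of $S'$, with an empty opening. If the phase ends in stage $n$, then it costs at most $m+\Delta+nC'$, including the opening. If it never ends, then the total cost is at most $m+\Delta+bC'$ and we are done.

When the phase ends, the learner turns each of the $m+\Delta$ revealed values into a test. A tag gives a test of form (a). A position in the segment of the current stage gives a test of form (b). A position $(j,s)$ in a finished stage gives a test of form (c) with $a=\pi_{j,s}$ and $w=z'_s(\pi^j)$, both of which the learner knows. The codeword $c(\pi)$ can fail only the tests of form (b), and only where it is hit, so it fails at most $m'$ tests. By (II), the learner obtains a list of fewer than $K$ \emph{candidates} that includes $c(\pi)$.

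\medskip\noindent\emph{The learner's second phase.}
The rest of the game is divided into \emph{runs}, each of which uses one candidate within one stage. When the stage finishes, a new run starts with the same candidate. When a run reaches $C'+1$ mistakes, its candidate is discarded and a new run starts with the next candidate. A run in stage $j$ with candidate $c=(g,d,h)$ proceeds as follows.
\begin{enumerate}
\item For tag $s$ of $S$, predict $h_s$. At a position $(i,s)$ with $i<j$, predict $c_{i,s}(\pi_{i,s},z'_s(\pi^i))$.
\item While the segment of stage $j$ is undisclosed, predict $g_{j,s}$ at $(j,s)$. Let $J$ be the set of $s$ at which this rule errs during the run.
\item Once that segment is disclosed, which may be the case from the start of the run, any observed label $y_{j,s}(\pi)$ can be \emph{decoded} to the unique $w\in Z$ with $y_{j,s}(\pi)=\pi_{j,s}\oplus(w+d_{j,s})$. Start a new simulation of an optimal strategy for the $m'$-game of $S'$. Its opening consists of the tags in $J$ with their decoded values. Keep it advanced as far as $\pi^j$ has been disclosed, and pass to it all queries in the copy of stage $j$.
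\item After the simulation has started, predict $g_{j,s}$ at $(j,s)$ if $c$ is not hit there. If $c$ is hit there, query tag $s$ in the simulation, obtain a prediction $\hat w$, and predict $\pi_{j,s}\oplus(\hat w+d_{j,s})$. Give the decoded answer to the simulation.
\end{enumerate}
If the data given to the simulation are not those of a legal play, the learner predicts arbitrarily for the rest of the run.

Suppose that $c=c(\pi)$. Then rule 1 never errs, and the prediction $g_{j,s}$ is wrong only at hits. Thus $|J|\le m'$. At every hit, the decoded value is the true tag $z'_s(\pi^j)$. So the number of mistakes in the run equals the cost of a legal play of the $m'$-game of $S'$ with hidden string $\pi^j$. (If the simulation never starts, take the play that consists of the opening $J$ alone.) This cost is at most $C'$, so $c(\pi)$ is never discarded.

Hence at most $K-2$ runs end with a discard. There is at most one other run in each of the stages $n,\dots,b$, and it has at most $C'$ mistakes. The two phases together cost at most
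\[
m+\Delta+(b+1)C'+(K-2)(C'+1)\le m+\Delta+(b+K)(C'+1)-1.\qedhere
\]
\end{proof}

To choose the segment lengths, we need an estimate for $P$.

\begin{lem}\label{tail}
Let $u$ and $m'$ be positive integers with $u=(1+\eta)m'/p$ and $\eta\ge-1/2$. Then
\[
-\ln\Pr(\Bin(u,1/k)\le m')\le m'\left(\ln q+A\eta+6\eta^2\right)+\ln(u+1).
\]
\end{lem}

\begin{proof}
The probability is at least $\binom u{m'}e^{-\lambda u}q^{-m'}$. By the standard inequality $\binom u{m'}\ge e^{uH(m'/u)}/(u+1)$, it suffices to show that $G(u/m')\le A\eta+6\eta^2$, where
\[
G(v)=v(\lambda-H(1/v))=\lambda v-v\ln v+(v-1)\ln(v-1).
\]
We have $G(1/p)=0$ and $G'(1/p)=\lambda+\ln(1-p)=Ap$. For $v\ge\frac1{2p}>\frac32$, we have $G''(v)=\frac1{v(v-1)}\le3/v^2\le12p^2$. Taylor's theorem finishes the proof.
\end{proof}

We now iterate Lemma \ref{step}. The first and last levels are inefficient, so we give them a small share of the mistakes and let the shares rise and fall gradually. With $L$ levels the loss then has order $L^{-2}$, much as for the fronts with a cutoff studied by Brunet and Derrida \cite{bd}.

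\begin{thm}\label{main}
There are absolute constants $c,c'>0$ such that for all $k\ge3$ and $M\ge2$ with $\ln M\ge c(\ln\ln(kM))^2$,
\[
\frac M{p_k}-c'kM\left(\frac{\ln\ln(kM)}{\ln M}\right)^2\le\optb(k,M)\le\frac M{p_k}-\frac k4\ln M .
\]
The lower bound is achieved on a finite domain by an adversary that presents each input once, in an order known to the learner.
\end{thm}

\begin{proof}
Set
\[
\ell=\ln(kM),\quad\varepsilon=\ell^{-3},\quad K=\lceil\ell^5\rceil,\quad b=\lceil\ell^9\rceil,\quad L=\left\lfloor\frac{\ln M}{4\ln b}\right\rfloor .
\]
Since $kM\ge6$, the hypothesis gives $\ell\ge\ln M\ge c/3$. By taking $c$ large, we may therefore assume that $M$ and $\ell$ exceed any given absolute constant, that $M\ge\ell^{100}$, and that $\ln\ell\le L\le\ell$. In particular, the upper bound follows from Lemma \ref{upper}.

\medskip\noindent\emph{Parameters.}
For $0\le i\le L$, put
\[
w_i=(200+\min(i,L-i))^2,\quad m_i=b^{i+1}w_i,\quad W=\sum_{i=0}^Lw_i,\quad N=b^{L+1}W .
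\]
Then $W=\Theta(L^3)$, $\varepsilon m_i\ge\ell^6$, and $N\le M^{1/4}\cdot O(\ell^{12})\le\sqrt M/2$. For $1\le i\le L$, put $x_i=w_i/w_{i-1}-1$. Directly from the definition of $w_i$,
\begin{equation}\label{profile}
|x_i|\le\tfrac1{50},\qquad w_{i-1}x_i^2\le5,\qquad\sum_{i=1}^Lw_{i-1}x_i=w_L-w_0=0 .
\end{equation}
Let $u_0=\lfloor(1-\varepsilon)m_0(\ln q)/\lambda\rfloor$ and $u_{L+1}=1$. For $1\le i\le L$, let
\[
u_i=\frac{(1+\eta_i)m_{i-1}}p,\qquad\eta_i=\frac{x_i\ln q}A-\delta_i,\qquad\varepsilon\le\delta_i-\frac{24x_i^2}A\le2\varepsilon,
\]
where $\delta_i$ is chosen to make $u_i$ an integer. This is possible because $\varepsilon m_{i-1}/p\ge1$. Since $A>\ln q\ge\ln2$, we have $\delta_i\le1/35\le A/24$ and $|\eta_i|\le|x_i|+\delta_i\le1/2$. Consequently
\begin{equation}\label{slack}
\begin{split}
A\eta_i+6\eta_i^2&\le x_i\ln q-A\delta_i+12x_i^2+12\delta_i^2\\
&\le x_i\ln q-A\delta_i/2+12x_i^2\le x_i\ln q-\varepsilon/3 .
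\end{split}
\end{equation}
As $m_i\le N$ and $1/p\le16k\ln k$, the logarithms of $b$, $m_i$ and $u_i$ are all $O(\ell)$.

\medskip\noindent\emph{The schemes.}
For $i=0,\dots,L$, we obtain a scheme $S_i$ from Lemma \ref{step} with $m=m_i$, $\Delta=\lceil\varepsilon m_i\rceil$, $u=u_i$, $U=u_{i+1}$ and the above $K$. For $i=0$ we use one stage, $m'=0$ and the empty scheme. For $i\ge1$ we use $b$ stages, $m'=m_{i-1}$ and $S'=S_{i-1}$.

We check the hypotheses. The logarithm of the right side of \eqref{cover} is $O(\ell)$. For $i=0$, the logarithm of the left side is $m_0\ln q-\lambda u_0\ge\varepsilon m_0\ln q\ge\ell^5$. For $i\ge1$ we have $m_i=bm_{i-1}(1+x_i)$, so by Lemma \ref{tail} and \eqref{slack} it is at least
\[
b\left(\varepsilon m_{i-1}/3-\ln(u_i+1)\right)\ge\ell^5 .
\]
Thus \eqref{cover} holds. In every case $m'\le2m/\ell^9$, so the logarithm of the left side of \eqref{list} is at most
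\[
O(m\ell)+K\left(O(m\ell^{-8})-\varepsilon m\ln2\right)\le O(m\ell)-m\ell^2/2\le-1 .
\]
Thus \eqref{list} holds too.

\medskip\noindent\emph{Cost.}
Let $C_i=\cost_{m_i}(S_i)+1$. Lemma \ref{step} gives $C_0\le(1+2\varepsilon)m_0$ and $C_i\le(1+2\varepsilon)m_i+(b+K)C_{i-1}$. Since $\sum_ib^{L-i}m_i=N$ and $LK/b\le2\varepsilon$,
\[
C_L\le(1+2\varepsilon)(1+K/b)^LN\le(1+O(\varepsilon))N .
\]
The numbers of intervals satisfy $r_0=1$ and $r_i=b(1+r_{i-1})$, so $r_L\le3b^L\le\varepsilon N$. Hence $M_0=C_L+r_L$ satisfies $M_0\le(1+O(\varepsilon))N\le\sqrt M$.

\medskip\noindent\emph{Length.}
The length of $S_L$ is $T=b^Lu_0+\sum_{i=1}^Lb^{L-i+1}u_i$. By the last identity in \eqref{profile},
\[
\frac T{b^{L+1}}=\frac{u_0}b+\frac1p\sum_{i=1}^Lw_{i-1}(1-\delta_i).
\]
By Lemma \ref{const}, the first term is at least
\[
(1-2\varepsilon)w_0\frac{\ln q}\lambda\ge\frac{(1-2\varepsilon)w_0}p-w_0k\ln(66\ln k).
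\]
By \eqref{profile}, the second term is at least $(1-2\varepsilon)(W-w_L)/p-120L/(Ap)$. Now $w_0=w_L=200^2$, $1/(Ap)\le4k$ and $\ln\ln k\le\ln\ell\le L$. Therefore $T/b^{L+1}\ge(1-2\varepsilon)W/p-O(kL)$, which gives
\[
\frac TN\ge\frac1p-O\left(\frac\varepsilon p+\frac k{L^2}\right).
\]

\medskip\noindent\emph{The functions.}
Apply Lemma \ref{class} to $S_L$ to get a set $F_0$ with $\opts(F_0)\le M_0$. As in \cite{gt}, take $n=\lfloor M/M_0\rfloor$ disjoint copies of its domain, and take all functions whose restriction to each copy lies in $F_0$. Learning the copies separately shows that the standard mistake bound is at most $M$. Adding an input with an unrestricted label raises this bound by exactly $1$, so we can make it equal to $M$.

The bandit adversary treats the copies in turn and forces $nT$ mistakes. Since $M_0\le\sqrt M\le\varepsilon M$, we have $nN\ge(M-M_0)N/M_0\ge(1-O(\varepsilon))M$. Also $\varepsilon/p\le16k/\ell^2\le16k/L^2$. It follows that
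\[
\optb(k,M)\ge nT\ge\frac Mp-O\left(\frac{kM}{L^2}\right).
\]
This is the claimed lower bound, because $L=\Theta(\ln M/\ln\ell)$.
\end{proof}

\begin{cor}
For every $k\ge3$,
\[
\lim_{M\to\infty}\frac{\optb(k,M)}M=\sup_{M\ge1}\frac{\optb(k,M)}M=\frac1{p_k},
\]
and the supremum is not attained. If $k\to\infty$ and $M$ satisfies the hypothesis of Theorem \ref{main}, then $\optb(k,M)=Mk(\ln k+\ln\ln k+1+o(1))$.
\end{cor}

\begin{proof}
The first statement follows from Lemma \ref{upper} and Theorem \ref{main}. For the second, the error term in Theorem \ref{main} is $O(kM/(\ln\ln k)^2)$, so we only need to estimate $1/p$. We have $\lambda/p=H(p)/p=\ln(1/p)+1+O(p)$, $1/\lambda=k+O(1)$ and $k<1/p\le16k\ln k$. Hence $1/p=k(\ln(1/p)+1+o(1))$. This gives first $1/p=(1+o(1))k\ln k$, and then $1/p=k(\ln k+\ln\ln k+1+o(1))$.
\end{proof}

\section{Several guesses per round}\label{s:several}

Suppose now that the learner names a set of $\nu$ labels in each round. It makes a mistake if the set misses the true label, and it is told only whether this happened. Let $\operatorname{opt}_\nu(F)$ be its optimal mistake bound, so that $\operatorname{opt}_1(F)=\optb(F)$. The construction works whenever a \emph{no} leaves at least two possible labels.

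\begin{thm}
Let $1\le\nu\le k-2$, and let $p\in(0,\nu/k)$ solve $H(p)+p\ln\nu=\ln\frac k{k-\nu}$. The supremum of $\operatorname{opt}_\nu(F)/\opts(F)$ over all $F$ with $k$ labels and $0<\opts(F)<\infty$ is $1/p$.
\end{thm}

\begin{proof}
Redefine $q=k-\nu$, $\lambda=\ln(k/q)$ and $A=\ln(\nu(1-p)/p)$. The function $\psi(x)=H(x)+x\ln\nu$ increases on $[0,\nu/k]$ from $0$ to $\lambda+(\nu/k)\ln q>\lambda$, so $p$ is well defined. As before, $A>\ln q$ and $\lambda=Ap-\ln(1-p)$.

For the upper bound, use the learner of Lemma \ref{upper} with $\Phi(s,j)=(q/k)^s\sum_{i=0}^j\binom si\nu^i$. After a \emph{no}, each copy whose prediction lies in the guessed set is replaced by $q$ copies, one for each remaining label. A fraction $\nu/k$ of the sets contain a given label, and $\Phi(s,j)=\frac qk\Phi(s-1,j)+\frac\nu k\,q\,\Phi(s-1,j-1)$. So again $\Phi(T,M)\ge1$. This is \eqref{volume}, and it gives $T<M/p$.

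For the lower bound, let the entries of $\pi$ be $\nu$-element subsets of $Y$, and require $y_t(\pi)\notin\pi_t$. A hit now means $g_{j,s}\in\pi_{j,s}$, the map $w\mapsto a\oplus w$ is a bijection from the residues mod $q$ to $Y\setminus a$, and $c_{j,s}(a,w)$ uses its second case when $g_{j,s}\in a$. A test of form (c), with $v\notin a$, is passed with probability $\frac1k+\frac\nu{kq}=\frac1q$. There are at most $k^\nu$ choices for an entry of $\pi$ and at most $k^{3\nu}$ tests at a site. The proofs of Lemmas \ref{class} and \ref{step} therefore apply with $P=\Pr(\Bin(u,\nu/k)\le m')$ and with $k^\nu$ in place of $k$ in \eqref{cover} and \eqref{list}.

Fix $L\ge1$, $\varepsilon\in(0,1)$ and $p'\in(p,\nu/k)$, and let $b\to\infty$. Put $m_i=b^{i+1}$, $u_i=\lfloor m_{i-1}/p'\rfloor$ and $K=\lceil\sqrt b\rceil$. Let $S_0$ be the empty scheme with $u_1$ tags, so that $\cost_{m_0}(S_0)\le m_0$. For $1\le i\le L$, obtain $S_i$ from $S_{i-1}$ with $m=m_i$, $m'=m_{i-1}$, $\Delta=\lceil\varepsilon m\rceil$, $u=u_i$ and $U=u_{i+1}$. Condition \eqref{cover} holds for large $b$, because
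\[
q^{m'}P\ge\binom u{m'}\nu^{m'}e^{-\lambda u}\ge\frac{e^{u(\psi(m'/u)-\lambda)}}{u+1}
\]
and $\psi(m'/u)\to\psi(p')>\lambda$. Condition \eqref{list} also holds, since the logarithm of its left side is at most $O(m\ln b)+K(O(m'\ln b)-\varepsilon m\ln2)$, which tends to $-\infty$.

The scheme $S_L$ has length $(1+o(1))Lb^{L+1}/p'$ and $O(b^L)$ intervals, and $\cost_{m_L}(S_L)\le(1+\varepsilon+o(1))(L+1)b^{L+1}$. By Lemma \ref{class}, the supremum is at least $L/((1+\varepsilon)(L+1)p')$. Now let $L\to\infty$, $\varepsilon\to0$ and $p'\to p$.
\end{proof}

The lower bound in Theorem \ref{main} needs $M$ to grow slowly with $k$, so it does not address fixed $M$. For fixed $k\ge3$, the theorem places $M/p_k-\optb(k,M)$ between constant multiples of $\ln M$ and $M(\ln\ln M/\ln M)^2$. We do not know the true order of this difference.

\end{document}
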